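# High Probability Guarantees From Loss Values Alone in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A post-optimization phase gives Federated Averaging (FedAvg) a high probability guarantee by comparing the gradients of several independently trained models. Comparing their losses has been suggested as an alternative, and is common in practice. We determine what the loss curves of constant-step FedAvg can certify for smooth non-convex objectives with bounded gradient variance. The goal is a checkpoint whose squared gradient norm is at most $\varepsilon$ with probability $1-\Lambda$. Keeping the lowest-loss checkpoint requires $\Theta(\varepsilon^{-3}\Lambda^{-1})$ rounds per run. The best rule that judges a checkpoint from past losses requires $\Theta(\varepsilon^{-2}\Lambda^{-1/2})$ rounds. The best rule overall requires $\Theta(\varepsilon^{-2}\Lambda^{-1/4})$ rounds. A simple plateau test, `FedAvg-PT`, attains the last two rates. Our upper bounds allow local updates and partial participation without bounded client dissimilarity. Our lower bounds hold for any number of independent runs within a subexponential budget.

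**Index Terms**

Federated learning, probability guarantees, checkpoint selection, early stopping, lower bounds.

## I. Introduction

In federated learning (FL), a server and $n$ clients train a model $w\in\mathbb R^d$ without pooling their data. Client $i$ has a loss $f_i$, and the objective is

$$f(w):=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$

In each round of FedAvg [1], the server sends its model to $r$ clients, sampled uniformly without replacement. Each takes $E$ stochastic gradient steps of size $\eta$, and the server averages the results. We call the server's models *checkpoints*. A checkpoint $w$ is *bad* if $\|\nabla f(w)\|^2>\varepsilon$. An $(\varepsilon,\Lambda)$-*solution* is a random point that is bad with probability at most $\Lambda$.

By Markov's inequality, a randomly chosen checkpoint is an $(\varepsilon,\Lambda)$-solution after $\mathcal O(\varepsilon^{-2}\Lambda^{-2})$ rounds. Ramishetty and Hashemi [2], following Ghadimi and Lan [3], improve on this with a post-optimization phase. They draw one candidate from each of $S$ independent runs and keep the one with the smallest estimated gradient. Both papers also suggest keeping the candidate with the smallest *loss* ([2, Sec. II], [3, eq. (2.22)]), but their high probability theorems concern only the gradient rule.

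Selection by loss is attractive because each client reports only a scalar. It also underlies the usual practices of stopping on a plateau and restoring the best weights [4], [5]. We therefore ask: *how reliably can a stationary checkpoint be chosen from the loss curves alone?*

### A. Contribution

Let $w_{s,k}$ be checkpoint $k\le K$ of run $s\le S$. We consider three classes of rules.

- A **loss rule** returns one checkpoint, using only the values $f(w_{s,k})$ and independent randomness.
- A loss rule is **causal** if its decision to return $w_{s,k}$ does not depend on later losses of run $s$. An example is stopping on a plateau and returning the current model.
- A **record rule** returns a checkpoint that was the best so far, meaning $f(w_{s,k})\le f(w_{s',k'})$ for all $s'$ and all $k'\le k$. An example is stopping all runs at any common time and restoring the best weights.

Let $L$ be the smoothness constant, $\sigma^2$ the local gradient variance, and $\Delta\ge f(w_0)$. Define

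$$\kappa:=\frac{L\Delta}{\varepsilon},\qquad K_0:=\frac{L\Delta\sigma^2}{rE\varepsilon^2}.$$

Here $K_0$ is the usual leading term for a guarantee in expectation under full participation. We obtain the following complexities.

| Class of rules | Rounds per run | Upper bound | Lower bound |
|---|---|---|---|
| Record rules | $\Theta(\kappa K_0\Lambda^{-1})$ | Theorem 2 | Theorem 3.b) |
| Causal loss rules | $\Theta(K_0\Lambda^{-1/2})$ | Theorem 1 | Theorem 3.a) |
| All loss rules | $\Theta(K_0\Lambda^{-1/4})$ | Theorem 1 | Theorem 3.a) |

The table gives the leading terms for small $\varepsilon$ and $\Lambda$, full participation, and a budget of at most $e^{c\kappa}$ gradients. Partial participation adds a variance term to the upper bounds and changes none of the exponents.

We also show that record rules recover the rate $\varepsilon^{-2}$, up to logarithms, when the noise has four bounded moments, and that fewer do not suffice (Corollary 1). Finally, the lowest-loss rule as stated in [2], [3] can become less reliable as runs are added (Proposition 1).

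### B. Related Work and Significance

**High probability bounds for stochastic optimization.** Recent work bounds the average squared gradient along a run of SGD under finite moment assumptions, and shows that polynomial dependence on the confidence level is unavoidable for that quantity [6], [7]. A bound on the average does not identify a good checkpoint. Step-search methods obtain exponential tails from loss values [8], but they use those values to reject steps and to change the step size. We leave training unchanged and use losses only for selection.

**Stopping and selection.** Flynn et al. [9] analyze stopping by a validation gradient, and Aolaritei et al. [10] study stopping certificates built from the realized trajectory. In interpolation problems, where the target is a small loss, loss estimates can boost confidence [11]. To our knowledge, the best previous stationarity guarantee for a loss rule in our setting is the $\Lambda^{-2}$ bound for a random checkpoint.

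**FedAvg and techniques.** Guarantees in expectation without bounded dissimilarity appear in [2], [12], [13]. As they do, we control client gradients through the loss. Our lower bounds borrow three ideas: rare large noise values [6], a Bernoulli oracle that usually hides a gradient coordinate [14], and instances in which every iterate has a large gradient [15]. The new construction uses these to hide steep excursions from the entire loss curve. The covering argument in Theorem 1 is that of the Hardy–Littlewood maximal inequality, and the penalty in Theorem 2 is in the spirit of Ekeland's variational principle.

## II. Federated Averaging with plateau test method

Write $h=\eta E$ and $\theta=Lh$. We group rounds into *blocks* of length $m$ and set

$$H=hm,\qquad u=LH=\theta m,\qquad v_j=w_{jm}.$$

Block $j$ leads from $v_j$ to $v_{j+1}$. Given reported losses $\hat f$, call it *steep* if

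$$\hat f(v_j)-\hat f(v_{j+1})>H\varepsilon/64.$$

---

**Algorithm 1** `FedAvg-PT`

**Input:** $w_0,\eta,E,r$, integers $S,m,W,N$, and the number of tested sides $a\in\{1,2\}$.

**for** $s=1,\dots,S$ **do**

1. **Optimization phase.** Draw $J$ uniformly from $\{W,\dots,W+N-1\}$. Run FedAvg afresh from $w_0$ for $J+(a-1)W$ blocks.
2. **Post-optimization phase.** Collect $\hat f(v_j)$ for $J-W\le j\le J+(a-1)W$. Accept and **return** $v_J$ if all of the following hold:
   - every collected loss is at most $3\Delta$;
   - for each $t\le W$, at most $t/2$ of the $t$ blocks just before $v_J$ are steep;
   - if $a=2$, the same holds for the $t$ blocks just after $v_J$.

**end for**

If no candidate is accepted, return the last one.

---

For $a=1$ the rule is causal. The idea of the test is that a gradual approach to a bad point passes through large gradients and so produces steep blocks. To avoid detection, the run must arrive by a jump, which has probability $\mathcal O(u^2)$. With $a=2$, it must also leave by a jump. Since $u$ is of order $K_0/K$ in the setting of the table, the failure probability is of order $(K_0/K)^{2a}$.

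## III. Convergence Analysis

**Assumption 1 (Smoothness).** *Each $f_i$ has an $L$-Lipschitz gradient.*

**Assumption 2 (Bounded Variance).** *A query to client $i$ at $w$ uses fresh randomness and returns $\nabla f_i(w)+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.*

**Assumption 3 (Non-negativity).** *Each $f_i$ is non-negative, and $f(w_0)\le\Delta$.*

Unlike [2], we do not require each sample loss to be smooth. We assume $\kappa\ge1$ and define

$$\rho=\frac{n-r}{r(n-1)},\qquad \nu^2=\frac{\sigma^2}{rE}+\rho L\Delta,\qquad \omega^2=\frac{\sigma^2}{E}+L\Delta,$$

with $\rho=0$ if $r=n$. The letters $c,C$ denote positive absolute constants. Both theorems of this section use Lemma 1, which is proved at its end.

**Theorem 1 (Complexity of the plateau test).** *Let Assumptions 1–3 hold, $a\in\{1,2\}$ and $\Lambda\in(0,1)$. Set*

$$m=1+\Big\lfloor\frac{2^{24}\nu^2}{\varepsilon}\Big\rfloor,\qquad \theta=2^{-12}\min\Big\{\frac{\Lambda^{1/(2a)}}m,\frac{\sqrt\varepsilon}{\omega}\Big\},$$

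$$W=\lceil2\log_2(1/u)\rceil,\qquad N=\lceil2^{12}\kappa/u\rceil,\qquad S=\lceil\log_2(2/\Lambda)\rceil.$$

*Suppose each reported loss has error at most $H\varepsilon/256$. Then `FedAvg-PT` returns an $(\varepsilon,\Lambda)$-solution. It uses at most two runs in expectation. Each run takes at most $2W+1$ loss evaluations and*

$$K=\mathcal O\Big(\kappa\Big(1+\frac{\nu^2}{\varepsilon}\Big)\Lambda^{-1/(2a)}+\frac{\kappa\omega}{\sqrt\varepsilon}\Big)\tag{2}$$

*rounds.*

*Proof.* Consider one run, continued for $N'=N+2W\le2^{14}\kappa/u$ blocks. This is at most $2^{14}\kappa/\theta$ rounds, which gives (2).

Let $\mathcal F_j$ be the history up to $v_j$, and let $Z_j$ be the variable of Lemma 1 for block $j$. By (6) and our parameters,

$$\mathbb E[Z_j^2\mid\mathcal F_j]\le2^{-16}\varepsilon\qquad\text{whenever } f(v_j)\le4\Delta.\tag{3}$$

*Step 1: the candidate is accepted with probability at least $1/2$.* Define

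$$R=H\sum_{j<N'}Z_j^2\,\mathbf 1\{f(v_j)\le4\Delta\}.$$

Since $H\varepsilon=u\Delta/\kappa$, inequality (3) gives $\mathbb ER\le\Delta/4$. Hence $R\le\Delta$ with probability at least $3/4$.

On this event, (7) and induction give $f(v_j)\le2\Delta$ for all $j$, so all reports are at most $3\Delta$. The increases of the loss over blocks sum to at most $\Delta$, so the decreases sum to at most $2\Delta$. Mark each block whose true decrease exceeds $H\varepsilon/128$. Every steep block is marked, and at most $256\kappa/u\le N/16$ blocks are marked.

Consider the positions at which some window of blocks with a marked majority starts. Choose such a window at the first of these positions, then at the first one not yet covered, and so on. The chosen windows are disjoint and cover all these positions. There are therefore at most $N/8$ such positions. The same argument applies to the positions at which such a window ends.

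Thus at least $3/4$ of the values of $J$ are accepted. As $J$ is independent of the run, acceptance has probability at least $9/16$.

*Step 2: a bad candidate is rarely accepted.* Fix $J$. For a block $j$ with $f(v_j)\le4\Delta$, say that it

- *stalls* if $Z_j^2\ge\varepsilon/32$;
- *$t$-jumps* if $u(3/2+2Z_j/\sqrt\varepsilon)\ge1/(2t)$.

By (3) and Markov's inequality, these events have conditional probabilities at most $1/16$ and $10t^2u^2$, respectively.

For each side of $v_J$, let $A^-$ (before) or $A^+$ (after) be the event that one of the following holds on that side:

1. at least $W/2$ of the $W$ nearest blocks stall;
2. for some $t\le W$, one of the $t$ nearest blocks $t$-jumps, and at least $(t-3)/2$ of the other $t-1$ stall.

Conditional bounds for distinct blocks multiply. A union bound over the jumping block and the set of stalling blocks gives

$$\Pr(A^-),\ \Pr(A^+\mid\mathcal F_J)\ \le\ 2^W4^{-W}+\sum_{t\ge1}t\,2^t\,4^{3-t}\cdot10t^2u^2\ \le\ 2^{15}u^2,\tag{4}$$

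where we used $\sum_t t^32^{-t}=26$.

We claim that if $v_J$ is bad and accepted, this event occurs on every tested side. Acceptance implies that all true losses in the tested range are at most $4\Delta$. Call $v_j$ *high* if $\|\nabla f(v_j)\|>\sqrt\varepsilon/2$. By (7), a block that starts at a high point and does not stall lowers the loss by more than $H\varepsilon/32$, and is therefore steep. If all checkpoints on the tested side are high, alternative 1 follows.

Otherwise, let $t$ be the distance from $J$ to the nearest checkpoint on that side that is not high. The $t-1$ nearest blocks start at high points, so at least $(t-1)/2$ of them stall. Put $G_j=\max\{\|\nabla f(v_j)\|,\sqrt\varepsilon/2\}$. Over the $t$ nearest blocks, $G_j$ changes by a factor greater than $2$. By (8),

$$|G_{j+1}/G_j-1|\le u(3/2+2Z_j/\sqrt\varepsilon).$$

Since $(1-\frac1{2t})^t\ge\frac12$ and $(1+\frac1{2t})^t<2$, one of these blocks must $t$-jump. Discarding that block from the stalling ones gives alternative 2, and the claim follows.

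Since $A^-\in\mathcal F_J$, inequality (4) shows that the candidate is bad and accepted with probability at most $(2^{15}u^2)^a$.

*Step 3: combining the runs.* The events used in Steps 1 and 2 do not involve the reporting errors, and are independent across runs. The expected number of runs is therefore at most $2$. The failure probability is at most

$$2(2^{15}u^2)^a+2^{-S}\le\Lambda,$$

because $u\le2^{-12}\Lambda^{1/(2a)}$. ∎

We next analyze the lowest-loss checkpoint. We add a penalty that grows with time, so that the rule does not select the end of a run that is still descending.

**Theorem 2 (Complexity of the lowest loss).** *Let Assumptions 1–3 hold, $K\ge256\kappa$ and $\theta=32\kappa/K$. For any $S\ge1$, return a checkpoint minimizing*

$$V_{s,k}:=f(w_{s,k})+2\Delta k/K.$$

*This is a record rule, and its output is bad with probability at most*

$$C\Big(\frac{\kappa^2\nu^2}{\varepsilon K}+\frac{\kappa^3\omega^2}{\varepsilon K^2}\Big).\tag{5}$$

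*Hence $K=\mathcal O\big(\kappa^2\nu^2/(\varepsilon\Lambda)+\kappa^{3/2}\omega/\sqrt{\varepsilon\Lambda}\big)$ rounds suffice.*

*Proof.* The minimizer is a record because the penalty increases with $k$.

Take $m=\lfloor1/(4\theta)\rfloor$, so that $1/8\le u\le1/4$, and put $\delta=H\varepsilon/8\ge\Delta/(64\kappa)$. The penalty grows by $H\varepsilon/16$ over $m$ rounds. By (7), if $w_{s,k}$ is bad and the next $m$ rounds have $Z^2\le\varepsilon/16$, then

$$V_{s,k+m}\le V_{s,k}-\delta.$$

Reveal the runs one after another. Let the first *trial* be the first bad checkpoint with $V\le\Delta$. Let each later trial be the next bad checkpoint whose $V$ is at least $\delta/2$ below that of the previous trial. There are at most $1+2\Delta/\delta\le129\kappa$ trials.

Each trial is a stopping time with $f\le\Delta$ and $k\le K/2$, so the next $m$ rounds exist. By (6), they have $Z^2>\varepsilon/16$ with conditional probability at most $C(\theta\nu^2+\theta^2\omega^2)/\varepsilon$. The probability that this happens in some trial is bounded by (5).

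Suppose it happens in none. A bad checkpoint with $V>\Delta$ is beaten by $w_0$. For any other bad checkpoint, let $V'$ be the value of the latest trial at or before it. Then $V>V'-\delta/2$, whereas some checkpoint has value at most $V'-\delta$. So no bad checkpoint is a minimizer. ∎

**Lemma 1.** *Let Assumptions 1–3 hold and $u\le1/4$. Condition on the history up to a checkpoint $v$, and let $v'$ be the checkpoint $m$ rounds later. There is a variable $Z\ge0$, determined by these rounds, such that*

$$\mathbb EZ^2\le32\max\{1,f(v)/\Delta\}\big(\nu^2/m+\theta^2\omega^2\big),\tag{6}$$

$$f(v')\le f(v)-\tfrac H4\|\nabla f(v)\|^2+HZ^2,\tag{7}$$

$$\|\nabla f(v')-\nabla f(v)\|\le u\big(\tfrac32\|\nabla f(v)\|+Z\big).\tag{8}$$

*Proof.* Write $g=\nabla f(v)$ and $\chi=\max\{1,f(v)/\Delta\}$. Smoothness and non-negativity give $\|\nabla f_i(v)\|^2\le2Lf_i(v)$.

Number the rounds $k=0,\dots,m-1$. Denote the local iterates and noises by $w^{(i)}_{k,\tau}$ and $\xi^{(i)}_{k,\tau}$. Let $\operatorname{avg}_k$ be the average over the sampled clients $i$ and the steps $0\le\tau<E$ of round $k$. Define

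$$X_k=\operatorname{avg}_k\big(\nabla f_i(v)+\xi^{(i)}_{k,\tau}\big)-g,\qquad M_k=\frac1m\sum_{j<k}X_j,$$

$$Y_k=\operatorname{avg}_k\Big(\|\nabla f_i(v)\|+\frac1E\Big\|\sum_{t<\tau}\xi^{(i)}_{k,t}\Big\|\Big),\qquad d_k=\operatorname{avg}_k\|w^{(i)}_{k,\tau}-v\|.$$

The $X_k$ are martingale differences. The variance formula for sampling without replacement gives $\mathbb E\|X_k\|^2\le2\rho Lf(v)+\sigma^2/(rE)$. Together with Jensen's inequality for $Y_k$, this yields

$$\mathbb E\|M_k\|^2\le2\chi\nu^2/m,\qquad \mathbb EY_k^2\le4\chi\omega^2.\tag{9}$$

Let $\bar d,\bar M,\bar Y$ be the averages of $d_k,\|M_k\|,Y_k$ over $k<m$. Comparing each local gradient with $\nabla f_i(v)$ gives

$$\|w_k-v\|\le H\|g\|+H\|M_k\|+u\bar d,\qquad d_k\le\|w_k-v\|+hY_k+\theta d_k.$$

Averaging over $k$ and using $u+\theta\le1/2$, we get

$$L\bar d\le2u\|g\|+2u\bar M+2\theta\bar Y.$$

Moreover, $v'=v-H(g+e)$ with $\|e\|\le\|M_m\|+L\bar d$. Therefore

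$$\|e\|\le\tfrac12\|g\|+Z,\qquad Z:=\|M_m\|+\tfrac12\bar M+2\theta\bar Y.\tag{10}$$

Now (6) follows from (9), and (8) follows from smoothness. Finally, $LH\le1$ gives

$$f(v')\le f(v)-\tfrac H2\|g\|^2+\tfrac H2\|e\|^2,$$

and substituting (10) proves (7). ∎

## IV. Matching Lower Bounds

A rule *fails* if it returns a bad checkpoint.

**Theorem 3 (Lower bounds).** *Suppose $\kappa\ge C$, $\sigma^2/(rE)\ge C\varepsilon$ and $SKrE\le e^{c\kappa}$. For every $\eta>0$ there are instances with identical clients, satisfying Assumptions 1–3, on which the following hold, even for rules that know the instance.*

*a) Every loss rule fails with probability at least $c\min\{1,K_0/K\}^4$. Every causal loss rule fails with probability at least $c\min\{1,K_0/K\}^2$.*

*b) Every record rule fails with probability at least $c\min\{1,\kappa K_0/K\}$.*

*Proof.* Rescaling $w$, $f$ and $\eta$ preserves $\kappa$ and $\sigma^2/\varepsilon$. We may therefore take $\varepsilon=1/4$ and $L=1000$. Put $T=\sigma^2/(rE)$. Then $\kappa=4000\Delta$ and $K_0=16000\Delta T$, and we may assume $\Delta,T\ge10^4$.

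By Lemma 2 below, it remains to treat

$$\frac{\Delta}{2K}<h<\frac1{100T}.\tag{11}$$

We use two functions with Lipschitz derivatives:

$$\psi(x)=\begin{cases}0,&x\le0,\\x^2/2,&0\le x\le1,\\x-1/2,&x\ge1,\end{cases}\qquad b(y)=\begin{cases}\sin^2(\pi y/2),&|y|\le1,\\1,&|y|\ge1.\end{cases}$$

Note that $b'$ vanishes at every integer.

Each oracle call carries three independent variables. The variable $B$ is Bernoulli with mean $\beta$, and $U$ is uniform on $[-1,1]$. The variable $\Xi$ equals each of $\pm1$ with probability $q/2$ and is otherwise $0$.

**Part a).** *The objective.* Let $r'=\max\{r,2\}$ and $\phi(y)=b(\operatorname{dist}(y,r'\mathbb Z))$. A *cell* has five coordinates $(x,z,y,y',o)$ and the potential

$$F=\phi(y)\,(1-b(y'))\,\sin x\,(1+\sin z).$$

Take cells $0,\dots,N$ with $N=\lfloor\Delta/2\rfloor-1$, and let $f$ be the sum of $2+F$ over the cells. It is non-negative and $40$-smooth. All coordinates start at zero, except that cell $0$ has $y=o=1$. Thus $f(w_0)\le\Delta$.

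If $r=1$, FedAvg on identical clients is SGD observed every $E$ steps. Showing the rule every step can only help it. In that case we replace $(K,E)$ by $(KE,1)$ from the outset, which preserves $K_0/K$ and the hypotheses. So we may assume $r\ge2$ or $E=1$.

*The oracle.* A cell is *open* if $o\ne0$. The first cell that is not open is *active*. The oracle returns the exact gradient, except on the active cell when it has $x=z=y'=0$ and $y\in\mathbb Z$. There the true gradient is $\phi(y)e_x$, where $\phi(y)\in\{0,1\}$ is called the *state*. The oracle returns

$$\begin{cases}\dfrac r\eta\,\Xi\,e_y&\text{in state }0,\\[2mm] \dfrac B\beta\,e_x+\dfrac r\eta\,\Xi\,e_{y'}+U\,\mathbf 1\{B=1\text{ or }\Xi\ne0\}\,e_o&\text{in state }1.\end{cases}$$

Set

$$\beta=\frac3{\sigma^2},\qquad \gamma=\frac{\Delta^2T}{12K^2},\qquad q=\frac\gamma{rE}.$$

By (11), $\gamma\le h^2T/3$, so $r^2q/\eta^2\le\sigma^2/3$. The oracle is unbiased, and its variance is at most $1/\beta+r^2q/\eta^2+1\le\sigma^2$.

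We first analyze an ideal process with an unlimited supply of cells, whose loss is $2(N+1)+\sum F$.

*One round.* Let $I_k$ be the state at checkpoint $k$. If $I_k=1$, the checkpoint is bad.

If $I_k=0$, every local query has $y\in r'\mathbb Z$ in the active cell. Only its $y$ coordinate changes, the server's value remains an integer, and no cell opens.

If $I_k=1$, the active cell is unchanged unless some call has $B=1$ or $\Xi\ne0$. A client making such a call opens the cell. For the rest of the round, it sees the next cell in state $0$. Almost surely the cell is then open at the server, with integer $y,y'$. The next cell becomes active, with $x=z=y'=0$ and integer $y$.

An open cell follows exact gradient descent, which leaves $y,y',o$ fixed. If $y'\ne0$, its potential and gradient vanish forever. If $y'=0$, we call it *live*.

Let $O_k$ be the pair $(x,z)$ of the cell that becomes live in the round from checkpoint $k$ to $k+1$. Set $O_k=\emptyset$ if there is none. We have three facts.

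1. The losses up to checkpoint $k$ are determined by $O_0,\dots,O_{k-1}$.
2. Given the past, the law of $(O_k,I_{k+1})$ depends only on $I_k$.
3. If $I_k=0$, then $O_k=\emptyset$.

Put $m=\lfloor T/12\rfloor$ and

$$Q_{ij}=\Pr(O_k=\emptyset,\ I_{k+1}=j\mid I_k=i).$$

With probability at least $1-3/T-\gamma\ge1-1/(3m)$, all $B$ and $\Xi$ in a round vanish. With probability at least $\gamma/2$, all $B$ vanish and exactly one $\Xi$ does not. The latter event flips the state and gives $O_k=\emptyset$. Hence $Q_{ii}\ge1-1/(3m)$ and $Q_{01},Q_{10}\ge\gamma/2$. Counting paths with at most one flip gives

$$(Q^j)_{ii}\ge\tfrac23\quad(j\le m),\qquad \min_{i,i'}(Q^m)_{ii'}\ge\mu:=\frac{m\gamma}3\ge\frac1{864}\Big(\frac{\Delta T}K\Big)^2,\tag{12}$$

where $\mu\le2/3$.

*Conditioning on the past.* Since $|\partial_zF|\le1$, a live cell has $|z|\le hm\le1/100$ at the first $m$ checkpoints after it opens. Its squared gradient norm there is

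$$\cos^2x\,(1+\sin z)^2+\sin^2x\,\cos^2z>1/4.$$

Cell $0$ is live from the start. So checkpoint $k$ is certainly bad unless $k\ge m$ and $O_{k-m}=\dots=O_{k-1}=\emptyset$. In that remaining case, whatever the law of $I_{k-m}$, (12) gives

$$\Pr(I_k=1\mid O_0,\dots,O_{k-1})\ge\mu.\tag{13}$$

A causal rule decides whether to return this checkpoint from these observations and independent information. Summing over its possible outputs shows that it fails with probability at least $\mu$.

*Conditioning on the future.* Let $P_i$ be the law of $(O_k,O_{k+1},\dots)$ given $I_k=i$. Write $\emptyset^jP_i$ for this law preceded by $j$ empty observations.

Split according to the first visit to state $1$. By fact 3, $P_0$ is a convex combination of $\emptyset^jP_1$, for $1\le j\le m$, and $\emptyset^mP_0$. On the other hand, as measures,

$$P_1\ge(Q^j)_{11}\,\emptyset^jP_1,\qquad P_1\ge(Q^m)_{10}\,\emptyset^mP_0.$$

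All these coefficients are at least $\mu$. Therefore $P_1\ge\mu P_0$.

In the case covered by (13), Bayes' rule now shows that the odds of $I_k=1$ given *all* observations are at least $\mu^2$. Every checkpoint is thus bad with conditional probability at least $\mu^2/2$. Since the runs are independent, every loss rule fails with probability at least $\mu^2/2$.

*Returning to finitely many cells.* Opening any cell other than cell $0$ requires a nonzero $\Xi$ in its $y$ coordinate. The real and ideal runs therefore agree if fewer than $N$ of the variables $\Xi$ are nonzero.

By (11), the expected number of nonzero $\Xi$ in a run is $K\gamma\le\Delta/600$, while $N\ge\Delta/4$. So the processes differ in some run with probability at most

$$S(eK\gamma/N)^N\le S2^{-N}\le\mu^2/4.$$

The last step uses $\mu\ge K^{-2}$ and $SK\le e^{c\kappa}$. Subtracting this error and applying (12) proves part a).

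**Part b).** *The instance.* Let $D=\Delta/7$ and $\Phi(z)=5D-\psi(z)+\psi(z-5D)$. Define

$$f(x,y,z)=\psi(x)+\Phi(z)+b(y)(10+\sin z),\qquad w_0=(2D,0,0).$$

This function is non-negative and $60$-smooth, and $f(w_0)\le\Delta$. The oracle is exact, with two exceptions:

- At $w_0$ it adds $(\beta-B)e_z$, where $\beta=1/(2rS)$.
- If $y=0$ and $z\in[3D,4D]$, it adds $(r/\eta)\Xi e_y$, where $q=\min\{\sigma^2\eta^2/r^2,\ \eta/(4rD)\}$.

Both noises satisfy Assumption 2. We continue the runs beyond round $K$, which does not change the earlier records. Let each local step take time $\eta$. The coordinate $x$ is the same in all runs. It is at least $1$ until time $2D-1$, and at most $1$ after time $2D$.

*The leading run.* Call a run a *leader* if one of its $r$ initial calls has $B=1$. This has probability between $1/(4S)$ and $1/(2S)$. Thus there is exactly one leader with probability at least $1/8$. Condition on this event. Every other run keeps $y=0$ and $z<0$ after its first round, and has loss $\psi(x_k)+5D$.

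The leader has $z\ge\eta/(2r)$ after one round. Its $z$ then grows by a factor $1+\eta$ per step until it reaches $1$. This happens by time

$$2h+2\log(2r/\eta)\le D,$$

because $2r/\eta\le4rEK/\Delta\le e^{c\kappa}$. After that, $z$ grows at unit speed as long as $y=0$ and $z\le5D$.

The leader's trajectory with all $\Xi=0$ makes between $rD/(2\eta)$ and $2rD/\eta$ calls with $z\in[3D,4D]$. Exactly one of these calls has $\Xi\ne0$ with probability at least

$$\frac{rDq}{4\eta}=\min\Big\{\frac{DhT}4,\frac1{16}\Big\}\ge c\min\Big\{1,\frac{\kappa K_0}K\Big\}.\tag{14}$$

*On this event every record is bad.* Let $k^*$ be the checkpoint that starts the round of this call, and let $z^*\in[3D-h,4D]$ be its $z$ coordinate. All checkpoints of the leader up to $k^*$ are bad, since either $x\ge1$ or $1\le z\le5D$. Up to $k^*$, the coordinate $z$ is at most the elapsed time. Hence $x\le1$ at $k^*$, and the loss there is at most $\Phi(z^*)+1/2$.

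After this round, $|y|=1$ forever and $z$ follows the map

$$z\mapsto z+\eta(1-\cos z).$$

This map is increasing and fixes $2\pi\mathbb Z$. So $z$ stays below $z^*+2h+2\pi<z^*+7$, and the loss stays at least $\Phi(z^*)-7+9$. The leader sets no further record.

The other runs have larger loss than the leader at checkpoints $1,\dots,k^*$. Afterwards their loss is at least $5D>\Phi(z^*)+1/2$. Their only record is $w_0$, which is bad. Together with (14), this proves part b). ∎

**Lemma 2.** *In the normalization above, if $hK\le\Delta/2$ or $hT\ge1/100$, there is an instance on which every checkpoint is bad.*

*Proof.* In the first case, take $f=\psi$ with exact gradients and $w_0=\Delta$. Every checkpoint has derivative $1$.

In the second case, take $f(x)=(1+\sin Lx)/L$ and $w_0=0$. The derivative is $1$ on the lattice $(2\pi/L)\mathbb Z$. At these points, let the oracle round $1$ without bias to an adjacent multiple of $A=2\pi r/(L\eta)$. Its variance is at most $A\le\sigma^2$. Each local step is a multiple of $2\pi r/L$, so the local iterates and their averages remain on the lattice. ∎

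The extra factor $\kappa$ for record rules comes from a single large noise value. Higher moments reduce it.

**Corollary 1 (The fourth moment).** *Suppose in addition that $\mathbb E\|\xi\|^p\le\sigma^p$, where $2\le p\le4$ and $\sigma>0$. Fix $L,\Delta,\sigma,n,r,E,S$ and a sufficiently small $\Lambda$. As $\varepsilon\to0$, the optimal number of rounds for record rules is $\varepsilon^{-3p/(2p-2)}$, up to logarithmic factors.*

*Proof.* Constants here may depend on the fixed parameters.

For the lower bound, use the normalization of Theorem 3, in which $\Delta\asymp\varepsilon^{-1}$ and $\sigma\asymp\varepsilon^{-1/2}$ in terms of the original $\varepsilon$. The case $hK\le\Delta/2$ is unchanged. If $h\ge1/100$, the lattice instance of Lemma 2 has noise at most $A\le rE\le\sigma$ for small $\varepsilon$, so it is admissible.

Otherwise, the construction in part b) applies, since it needs only $h\le1/100$. Take $q=\min\{(\sigma\eta/r)^p,\eta/(4rD)\}$. The failure probability is at least

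$$\frac{rDq}{32\eta}\ge\min\Big\{\frac1{128},\ \frac{c(\Delta\sigma)^p}{K^{p-1}}\Big\}.$$

This gives the lower bound.

For the upper bound, return to the original units. Put $\ell=\log(1/\varepsilon)$ and use the rule of Theorem 2 with

$$m\asymp\theta^{-1}\asymp\ell^5\varepsilon^{-(p+2)/(2p-2)}.$$

Then $K=32\kappa/\theta$ has the stated order. It suffices to show that each trial has $Z>\sqrt\varepsilon/4$ with probability $o(\varepsilon)$.

By (10), $Z\le\frac32\max_k\|M_k\|+2\theta\bar Y$. Since $p\le4$, the last term exceeds $\sqrt\varepsilon/8$ with probability $\mathcal O(\theta^2/\varepsilon)=o(\varepsilon)$.

At a trial, $\|\nabla f_i(v)\|^2\le2Ln\Delta$, so the $X_k$ have bounded conditional $p$th moments. Truncate the increments $X_k/m$ at norm $y=\sqrt\varepsilon/\ell^2$ and recenter them. Some increment is truncated with probability $\mathcal O(m^{1-p}y^{-p})=o(\varepsilon)$. The total recentering is $\mathcal O(m^{1-p}y^{1-p})=o(y)$.

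By [16, Theorem 3.4], a Hilbert-space martingale starting at zero, with increments bounded by $2y$ and total conditional variance at most $V$, reaches norm $x$ with probability at most

$$2\exp\Big(-\frac{x^2}{2V+4xy/3}\Big).$$

With $V=\mathcal O(1/m)$ and $x=\sqrt\varepsilon/24$, this is at most $2e^{-c\ell^2}=o(\varepsilon)$. ∎

Finally, we consider the rule exactly as suggested in [2], [3], with exact losses.

**Proposition 1 (More runs can hurt).** *Let $\kappa\ge C$ and $\theta\le1$. From each run, independently draw one checkpoint, giving each index in $\{0,\dots,K-1\}$ probability at least $1/(2K)$. Return the candidate with the lowest loss. There is an instance with identical clients and exact gradients on which this rule fails, for every $S$, with probability at least*

$$1-\exp\big(-cS\min\{1,\kappa/(\theta K)\}\big).$$

The sampling condition covers the uniform distribution. It also covers the geometric weights of [2] under the condition $\zeta K<1/2$ used there.

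*Proof.* Use the normalization of Theorem 3 and take $f(z)=\Delta-\psi(z)+\psi(z-\Delta)$. Put $K'=\min\{K,\lfloor\Delta/(2h)\rfloor\}$ and start at $z_0=(1+\eta)^{-E(K-K')}$. Then $z_{K-K'}=1$, and the last $K'$ eligible checkpoints have derivative $-1$.

All runs coincide and the loss strictly decreases, so the rule returns the latest candidate. It therefore fails with probability at least $1-(1-K'/(2K))^S$. The claim follows from $\Delta/h=\kappa/(4\theta)$. ∎

## V. Conclusion

We determined the dependence on $\varepsilon$ and $\Lambda$ of choosing a stationary FedAvg checkpoint from its loss curves. Testing for a plateau on both sides of a candidate attains the optimal confidence exponent $1/4$, and testing only the past attains the optimal causal exponent $1/2$. Keeping the best checkpoint costs a further factor $L\Delta/\varepsilon$ and has exponent $1$.

The lower bounds concern constant step sizes and use noise that depends on the query point. We do not claim them for varying step sizes, or when every sample loss is smooth. Whether the client-sampling and drift terms in (2) and (5) are optimal also remains open.
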